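# Exponential aggregation in the one-dimensional Keller-Segel model with positive Dirichlet data, and a formula for the chemotactic sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fully parabolic Keller-Segel model on an interval, with the cell density and the chemical both prescribed at the endpoints. The boundary data are smooth and bounded together with their first derivatives, and the boundary density is bounded away from zero. We prove that every solution is global, and that it either stays bounded or collapses onto the midpoint while its mass grows exponentially. No symmetry or smallness is assumed. If the mean boundary density converges, all unbounded solutions have the same explicit growth rate, which determines the chemotactic sensitivity. For constant boundary data, unbounded solutions exist at every positive sensitivity. For a constant common boundary density and zero boundary chemical, we identify the sensitivity above which every solution is unbounded.

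**Keywords:** Patlak-Keller-Segel equation; Dirichlet problem; infinite-time blow-up; inverse problem

## 1. Introduction

Cells that secrete their own attractant tend to gather in clusters. The standard description of this process is due to Patlak [1] and to Keller and Segel [2]. Hwang, Lee and Hwang [3] proposed to estimate the chemotactic sensitivity $\chi$ by training a neural network on the following problem in $I=(-1,1)$:

$$
\begin{aligned}
&u_t=D_uu_{xx}-(\chi uv_x)_x,\qquad v_t=D_vv_{xx}+\alpha u-\beta v,\\
&(u,v)|_{t=0}=(u_0,v_0),\qquad (u,v)=(g_u,g_v)\quad\text{at }x=\pm1 .
\end{aligned}\tag{1}
$$

Here $D_u,D_v,\chi,\alpha>0$ and $\beta\ge0$. Their error estimate uses bounds on the exact solution. However, (1) connects the interval to two reservoirs of cells, so the mass $M(t)=\int_Iu\,dx$ is not conserved. We ask whether an aggregate can draw on these reservoirs without limit, and what its growth reveals about $\chi$. We assume the following throughout.

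**(A)** The boundary data are smooth, with $K^{-1}\le g_u\le K$, $0\le g_v\le K$ and $|\partial_tg_u|,|\partial_tg_v|\le K$ for some $K$. The initial data $u_0>0$ and $v_0\ge0$ belong to $C^2(\bar I)$ and match the boundary values.

We prove that solutions are global and that every unbounded solution satisfies $u/M\to\delta_0$. If also $\frac12(g_u(t,-1)+g_u(t,1))\to\bar g$, then an unbounded solution satisfies $M(t+s)/M(t)\to e^{\lambda s}$, where $\lambda$ is the unique positive root of

$$
D_v\,\lambda\cosh\sqrt{\frac{\beta+\lambda}{D_v}}=\alpha\chi\bar g. \tag{2}
$$

Thus the aggregate moves to the midpoint even when the reservoirs differ. Its growth rate is independent of $D_u$, $g_v$ and the initial data. For constant boundary data, unbounded solutions exist for every $\chi>0$. The precise statements are Theorems 2 and 3.

Under Neumann conditions, by contrast, one-dimensional solutions are bounded [4] and converge to equilibria [5]. The motion of a spike in that setting is studied in [6, 7]. With Dirichlet data for both unknowns, Liu, Zhang and Zhu [8] treat small solutions on a half-line. Fuhrmann, Lankeit and Winkler [9] impose a Dirichlet condition on the chemical alone, in a mass-conserving parabolic-elliptic system in higher dimensions. Positive boundary fluxes are considered in [10], and one-dimensional blow-up driven by a signal produced at the boundary in [11]. We know of no earlier description of the large solutions of (1).

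We divide the solution by its mass and classify the limits. A priori these are measure-valued, with any number of aggregates, and their mass may relocate instantaneously. The main step is a barrier principle for their support (Lemma 6). We borrow the usual free energy [12], reflection as in the moving plane method [13], an iteration of De Giorgi type [14], and a theorem of Deny [15]. Deducing unboundedness from the absence of steady states is also a known argument; see [9, 16].

## 2. Materials and methods

### 2.1. Scaling and notation

Take $D_vt$, $\alpha\chi u/D_v^2$ and $\chi v/D_v$ as the new $t,u,v$, and $\beta/D_v$ as the new $\beta$. With $D=D_u/D_v$, the system becomes

$$
u_t=-J_x,\qquad J=uv_x-Du_x,\qquad v_t=v_{xx}-\beta v+u. \tag{3}
$$

All proofs use these variables. Write $g_\pm(t)=u(t,\pm1)$, $\phi(x)=\cos(\pi x/2)$ and $N(t)=\max\{1,\max_{s\le t}M(s)\}$. Integrals without limits are over $I$.

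Let $S(t)$ be the Dirichlet semigroup of $\partial_{xx}-\beta$, with kernel $G(t,x,y)$. For $j,k\in\{0,1\}$ and measures $\varphi$ of total variation at most one, we have the standard bounds

$$
\|\partial_t^j\partial_x^kS(t)\varphi\|_p\le Ct^{-j-\frac{k+1}2+\frac1{2p}}e^{-t},\quad
\|S(t)\varphi\|_{H^{5/4}}\le Ct^{-7/8}e^{-t},\quad |G_{xy}|\le Ct^{-3/2}. \tag{4}
$$

We also have

$$
G(t,x-\xi,y)\ge G(t,x+\xi,y)\qquad(0<x<1,\ \ y\le x,\ \ 0<\xi\le1-x). \tag{5}
$$

Indeed, the difference solves the linear equation in $(t,\xi)$ with nonnegative initial and boundary values.

### 2.2. Global existence

A contraction argument in $C(\bar I)\times W^{1,3}(I)$ gives a unique local solution, which continues as long as this norm is bounded. It is smooth for $t>0$, with $u>0$ and $v\ge0$. Let $H$ and $\gamma$ be affine in $x$, with the boundary values of $v$ and $\log u$ respectively. Put $\tilde v=v-H$ and

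$$
F=\int Du(\log u-1-\gamma)-u\tilde v+\tfrac12(\tilde v_x^2+\beta\tilde v^2).
$$

**Lemma 1.** *The solution is global. For $p<\infty$ and $0\le t-s\le1$,*

$$
\|v_x\|_p\le C_pN,\qquad \|u\|_\infty\le CN^{5/2}, \tag{6}
$$
$$
|F|\le CN^2,\qquad F'\le-\tfrac12\int\Big(\frac{J^2}u+v_t^2\Big)+CN, \tag{7}
$$
$$
M(t)\le M(s)+C+C\sqrt{t-s}\,N(t),\qquad N(t+1)\le CN(t). \tag{8}
$$

*The constants depend on the boundary data only through $K$.*

*Proof.* Duhamel's formula for $\tilde v$ and (4) give the bound on $v_x$. Let $U(t)=\max_{s\le t}\|u(s)\|_\infty$. Duhamel's formula for $u$ over a time $\tau$, or from time zero if less time has elapsed, gives

$$U\le C+C\tau^{-1/2}N+C\tau^{1/3}NU.$$

Here we used $\|uv_x\|_3\le CNU$. Taking $\tau=cN^{-3}$ proves (6), and the bound on $|F|$ follows.

Since $D(\log u-\gamma)-\tilde v$ vanishes at the endpoints, integration by parts gives

$$
F'=\int-\frac{J^2}u+J(H_x-D\gamma_x)-Du\gamma_t-(v_t-H_t)(v_t+\beta H).
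$$

Young's inequality yields (7).

Let $g=g(t)>0$, $\omega=(u-g)_\pm$ and $0\le\zeta\in C^{1,1}(\bar I)$. Suppose that at each endpoint either $\omega=0$ or $\zeta$ vanishes nearby. Convex approximation of the positive or negative part gives Kato's inequality

$$
\frac d{dt}\int\zeta\omega\le\int\omega(D\zeta''+\zeta'v_x)+\int\zeta\,(g|v_{xx}|+|g'|). \tag{9}
$$

Take $\zeta=1$ and $\omega=(u-K)_+$. Since $\|v_{xx}\|_1\le C(N+\|v_t\|_2)$, (7) gives the first part of (8). For small $t-s$ its last term can be absorbed, and iteration gives the second part. Global existence follows from (6). ∎

### 2.3. Large-mass limits

Fix the coefficients, the initial data and $K$. Consider a sequence of solutions, possibly with different boundary data satisfying (A), and times $t_n$ with $N_n:=N(t_n)\to\infty$. By (8), $t_n\to\infty$. Shift $t_n$ to zero, omit the index on $u,v,J$, and set

$$
\rho^n=u/N_n,\qquad w^n=v/N_n,\qquad q^n=w^n_x,\qquad f^n=w^n_t+\beta w^n .
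$$

The masses of $\rho^n$ are uniformly bounded up to any fixed time. By (4), $w^n$ is locally bounded in $L^\infty_tH^{5/4}\cap C^{1/4}_tH^1$. By Lemma 1, we may pass to a subsequence such that, on compact time intervals:

- $\rho^n\to\rho\ge0$ weakly-* among bounded functions of time with values in the measures on $\bar I$;
- $w^n\to w$ in $C_tW^{1,p}$ for every $p<\infty$;
- $w_t^n\rightharpoonup w_t$ in $L^2_{t,x}$, and $\|w^n_t\|_2\rightharpoonup d$ in $L^2_t$, so that $\|w_t\|_2\le d$;
- the boundary densities converge uniformly to functions again denoted by $g_\pm$.

We call $(\rho,w)$ a *limit*. Put

$$q=w_x,\quad f=w_t+\beta w,\quad m(t)=\rho(t,\bar I),\quad m^*(t)=\operatorname*{ess\,sup}_{s<t}m(s).$$

Then

$$
w(t)=\int_0^\infty S(s)\rho(t-s)\,ds\ge0,\qquad \|w(t)\|_{H^{5/4}}\le Cm^*(t). \tag{10}
$$

Unless stated otherwise, convergence and differential inequalities for functions of $t$ are meant after integration against nonnegative test functions.

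**Lemma 2.** *Every limit has the following properties.*

*(i) For almost every $t$, $\rho(t,\{\pm1\})=0$, and in $I$*

$$q_x=f-\rho,\qquad (q^2)_x=2qf. \tag{11}$$

*(ii) With $C$ independent of the limit, $\int_{-\infty}^td^2\le Cm^*(t)^2$ and $m^*(t+1)\le Cm^*(t)$. Moreover, $m(t)\le m(s)+C\sqrt{t-s}\,m^*(t)$ at Lebesgue points with $0\le t-s\le1$.*

*(iii) On compact time intervals, $q$ is bounded.*

By (11), $q(t)$ has bounded variation and $|q(t)|\in H^1$, with $\big||q|_x\big|\le|f|$. Also $\rho(t)=0$ on every open interval where $q(t)$ has one sign and stays away from zero.

*Proof.* (i) The first identity is the limit of the equation for $v$. For the second, set $P^n=Du/N_n^2+\frac12(q^n)^2$. By (3),

$$P^n_x=f^nq^n-J/N_n^2.$$

By (7) and $\|J\|_1^2\le M\int J^2/u$, the last term tends to zero in $L^1_{t,x}$. So does $u/N_n^2$, which proves (11).

Test this equation and $q^n_x=f^n-\rho^n$ with $(1+x)/2$. We obtain

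$$
q^n(t,1)^2\to q(t,1-)^2,\qquad q^n(t,1)\to q(t,1-)-\rho(t,\{1\}).
$$

Since $w\ge0$, we have $q(t,1-)\le0$. Weak lower semicontinuity of the square therefore forces $\rho(t,\{1\})=0$. The other endpoint is treated in the same way.

(ii) We have

$$F/N_n^2\to F_\infty:=\tfrac12\int(q^2+\beta w^2)-\int w\,d\rho .$$

By (7) and (10), $F_\infty'\le-d^2/2$ and $|F_\infty|\le C(m^*)^2$. This gives the bound on $d$. Inequality (9), with $\zeta=1$ and $\omega=(u-K)_+$, gives $m'\le C(m^*+d)$. The other two claims follow as in Lemma 1.

(iii) Work on $[t_0,T]$, where (11) holds at $t_0$. Choose $L>\max\{\|q(t_0)\|_\infty,m^*(T)\}$ and put $\Gamma(p)=\frac12(|p|-L)_+^2$. A jump of $q$ has size $2|q|\le m$. Hence $q$ is continuous and $q_x=f$ on the open set $\{|q|>L/2\}$. It follows that $\Gamma'(q)\in H^1$, with derivative $f\mathbf 1_{\{|q|>L\}}$. Convexity and $\Gamma(e^{-\beta\tau}p)\le\Gamma(p)$ give

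$$
\int\Gamma(q(t))-\Gamma(q(t-\tau))\le-\int_{\{|q(t)|>L\}}f(t)\big(w(t)-e^{-\beta\tau}w(t-\tau)\big).
$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\frac d{dt}\int\Gamma(q)\le0$. Thus $|q|\le L$. ∎

From now on the limit is nonzero. Then $m^*>0$ everywhere by (ii). By (i) and (10), $w(t)\ge c\phi$ locally uniformly in $t$.

Let $\mathcal T$ be the full-measure set of times at which (i) holds, $f(t)\in L^2$, and $\int\varphi\,d\rho$ has a Lebesgue point for every $\varphi\in C(\bar I)$. For $t\in\mathcal T$ put

$$E(t)=1+\|f(t)\|_2^2,\qquad b(t)=\min\{a\ge0:\operatorname{supp}\rho(t)\subset[-a,a]\}.$$

### 2.4. Speed of the support

Let $0<a<1$. Let $\Psi_\pm:\mathbb R\to[0,1]$ be smooth, nondecreasing, and zero on a neighbourhood of $(-\infty,0]$. Write $\Psi(w)$ for the function equal to $\Psi_\pm(w)$ on $\{\pm x>a\}$ and to $1$ on $[-a,a]$. Write $\psi=\Psi'$ for its derivative in $w$.

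**Lemma 3.** *On a compact time interval on which $\Psi_\pm=1$ near the values $w(t,\pm a)$, we have*

$$
\frac d{dt}\int\Psi(w)\,d\rho\ \ge\ \frac12\frac d{dt}\int\psi(w)q^2+\int\Big(\psi(w)f+\frac12\psi'(w)q^2\Big)w_t+\liminf_n\int\psi(\mu^n)\frac{J^2}{N_n^2u}, \tag{12}
$$

*where $\mu^n=(v-D\log u)/N_n$.*

*Proof.* By (6), $\mu^n\ge w^n-o(1)$ uniformly. For large $n$, therefore, $\Psi(\mu^n)$ equals $1$ near $x=\pm a$. It vanishes at $x=\pm1$. Put

$$\Theta=\frac1{N_n}\int_0^u\Psi\Big(w^n-\frac D{N_n}\log\sigma\Big)d\sigma .$$

Since $\mu^n_x=J/(N_nu)$,

$$
\frac d{dt}\int\Theta=\int\psi(\mu^n)\frac{J^2}{N_n^2u}+\int\big(\rho^n\psi(w^n)+\varepsilon_n\big)w^n_t .
$$

Both $|\varepsilon_n|$ and $|\Theta-\rho^n\Psi(w^n)|$ are at most $CN_n^{-2}(1+u\log N_n)$. They tend to zero in $L^2_x$, uniformly in time, because $\|u\|_2\le CN_n^{7/4}$. Substituting $\rho^n=f^n-q^n_x$ gives

$$
\int\rho^n\psi(w^n)w^n_t=\frac12\frac d{dt}\int\psi(w^n)(q^n)^2+\int\Big(\psi(w^n)f^n+\frac12\psi'(w^n)(q^n)^2\Big)w^n_t .
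$$

The term $\int\psi(w^n)(w_t^n)^2$ is weakly lower semicontinuous, and the other terms on the right converge. ∎

In Lemmas 4–6 we work on a fixed compact time interval, where $|q|\le L$. Constants may depend on this interval, on the limit, and on given numbers $\delta,\eta>0$.

Call $t\in\mathcal T$ *$(a,\delta)$-clear* if $\pm q(t,x)\le-\delta$ for $a<\pm x<1$. At such a time $b(t)\le a$. Fix a smooth nondecreasing function $\Psi_0$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

**Lemma 4.** *Let $t_0$ be $(a,\delta)$-clear and $0<a<a+\ell\le1$. For $t\in\mathcal T$ with $t\ge t_0$,*

$$\rho(t,\{|x|\ge a+\ell\})\le C\big((t-t_0)/\ell^2\big)^{1/4}.$$

*Proof.* Put $s=t-t_0$. We may assume that $s/\ell^2$ is small. By (4) and $|q|\le L$, on $[t_0,t]$ we have

$$\|w-w(t_0)\|_\infty\le C\sqrt s<\delta\ell/8,\qquad \|q-q(t_0)\|_2\le Cs^{1/4}.$$

Take $\Psi_\pm(z)=\Psi_0(4(z-k_\pm)/(\delta\ell))$, where $k_\pm=w(t_0,\pm(a+\ell/2))$. Lemma 3 applies, and $\Psi(w)=0$ for $|x|\ge a+\ell$.

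We have $|\psi^{(j)}|\le C\ell^{-1-j}$ for $j\le2$. Since $\psi\ge0$, also $(\psi')^2\le2\|\psi''\|_\infty\psi\le C\ell^{-3}\psi$. By Young's inequality, the second term on the right of (12) is at least $-C\ell^{-2}$. The change in $\int\psi(w)q^2$ is at most $C\sqrt s/\ell+Cs^{1/4}/\sqrt\ell$ in absolute value. Hence

$$\int\Psi(w(t))\,d\rho(t)\ge m(t_0)-C(s/\ell^2)^{1/4}.$$

Subtract this from $m(t)\le m(t_0)+C\sqrt s$. ∎

Next we improve small mass to zero mass. Put $r(s,t)=\sqrt{t-s}+\int_s^tE$.

**Lemma 5.** *There are $R,r_0>0$ with the following property. If $t_0$ is $(a,\delta)$-clear, $\eta\le a\le1-\eta$ and $r=r(t_0,t_1)\le r_0$, then $b\le a+Rr$ on $\mathcal T\cap[t_0,t_1]$.*

*Proof.* Let $\nu(y)$ be the supremum of $\rho(t,\{|x|>y\})$ over these times. Lemma 4 gives $\nu(a+R_1r)\le CR_1^{-1/2}$. We will take $R_1$ large and then $r_0$ small.

Fix $y\in[a+R_1r,\,a+(R_1+1)r]$ with $\nu=\nu(y)>0$. For $x>y$, use Duhamel's formula from $t_0$ to split $q(t,x)$ into three parts.

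- The initial part is $e^{-\beta(t-t_0)}$ times the Neumann heat flow of $q(t_0)$. It is at most $-\delta/2$, since $|q(t_0)|\le L$ and $x-a\ge R_1\sqrt{t-t_0}$.
- The part generated by the mass in $[-y,y]$ is nonpositive by (5).
- The remaining part $z$ satisfies $\|z(t)\|_{10}\le C\nu r^{1/10}$ by (4).

Hence $|\{x>y:q(t,x)>-\delta/4\}|\le C_1\nu^{10}r$. Set $\xi=2C_1\nu^{10}r$. For each $x>y+\xi$ there is $x'\in(x-\xi,x)$ with $q(t,x')\le-\delta/4$. Since $q_x\le f$,

$$q(t,x)\le-\delta/4+\sqrt{\xi E(t)}.$$

The same reasoning applies on the left. Thus every $t\in\mathcal T\cap[t_0,t_1]$ with $\xi E(t)\le(\delta/8)^2$ is $(y+\xi,\delta/8)$-clear, and so is $t_0$.

The other times have measure at most $C\xi\int_{t_0}^{t_1}E\le C\nu^{10}r^2$. Every time in $[t_0,t_1]$ therefore follows such a clear time by at most $C\nu^{10}r^2$. Lemma 4 with $\ell=\nu r$ gives $\nu(y+\xi+\nu r)\le C\nu^2$. For $R_1$ large, this implies

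$$\nu\big(y+2\nu(y)r\big)\le\tfrac12\nu(y).$$

Iterate from $y_0=a+R_1r$. The total displacement is at most $4\nu(y_0)r\le r$, so $\nu(y_0+r)=0$. ∎

### 2.5. Barrier principle

**Lemma 6.** *Let $t_0\in\mathcal T$, and let $c:[t_0,T]\to[2\eta,1-2\eta]$ be Lipschitz. Put $B(t_0)=0$ and*

$$B(t)=\sup\{(b(s)-c(s))_+:s\in\mathcal T,\ t_0\le s<t\}.$$

*Suppose that, whenever $t\in\mathcal T\cap[t_0,T]$ and $B(t)\le\eta$,*

$$
w(t,\pm(x-\xi))-w(t,\pm(x+\xi))\ge2\delta\xi \tag{13}
$$

*for all $x\ge c(t)+B(t)$ and $0<\xi\le\min\{\eta,1-x\}$. Then $B\equiv0$.*

*Proof.* We first show that the support keeps a distance from $c+B$. Let $s\in\mathcal T\cap[t_0,T]$ with $B(s)\le\eta$, and put $a=c(s)+B(s)$. By (13), $s$ is $(a,\delta)$-clear. Let $A=|q|(s,a)\in[\delta,L]$ and $\xi=\min\{\eta,\delta^2/32\}/E(s)$.

The integral of $|f|$ over $(a-\xi,a+\xi)$ is at most $\delta/4$, so $\big||q|-A\big|\le\delta/4$ there. As $q_x\le f$, the sign of $q$ cannot change from negative to positive in this interval. Thus for some $y\in[a-\xi,a]$ we have $q>0$ on $(a-\xi,y)$ and $q<0$ on $(y,a+\xi)$. By (13),

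$$2\delta\xi\le-\int_{a-\xi}^{a+\xi}q\le2A(a-y)+\tfrac12\delta\xi .$$

Hence $a-y\ge3\delta\xi/(4L)$. Arguing likewise on the left, we find that $s$ is $(a-\kappa/E(s),\delta/2)$-clear for a fixed $\kappa\in(0,\eta]$.

Apply Lemma 5, enlarging $R$ to absorb the Lipschitz constant of $c$. This gives

$$
B(t)-B(s)\le\big(R\,r(s,t)-\kappa/E(s)\big)_+\qquad\text{if }t>s,\ \ r(s,t)\le r_0. \tag{14}
$$

The function $B$ is nondecreasing and left-continuous. Let $T_1$ be its last zero and suppose $T_1<T$. By (14), $B(T_1+)=0$, so $B\le\eta$ on $[t_0,T_2]$ for some $T_2>T_1$. Again by (14), the right derivative of $B$ vanishes at every point of $\mathcal T\cap(t_0,T_2)$.

It remains to exclude singular growth of $B$. For $t\in(t_0,T_2)$ and small $h$, put $\epsilon=\int_{t-h}^{t+h}E$. Choose $s\in\mathcal T\cap[t-h,t]$ with $E(s)\le\epsilon/h$. By (14) and Young's inequality,

$$
B(t+h)-B(t)\le\Big(R\sqrt{2h}+R\epsilon-\frac{\kappa h}\epsilon\Big)_+\le\Big(R+\frac{R^2}{2\kappa}\Big)\int_{t-h}^{t+h}E .
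$$

Dividing by $h$ and letting $h\downarrow0$ gives $0\le B'\le CE$ in distributions. So $B$ is absolutely continuous on $(t_0,T_2)$, and its derivative is zero almost everywhere. It therefore vanishes there, contradicting the choice of $T_1$. ∎

### 2.6. Classification of the limits

**Theorem 1.** *Every nonzero limit has the form $\rho(t)=m(t)\delta_0$, where $m>0$ and*

$$
m'(t)=\big(g_-(t)+g_+(t)\big)\int_0^\infty|G_x(s,1,0)|\,m(t-s)\,ds\ \ge\ c_0m(t). \tag{15}
$$

*The constant $c_0>0$ is independent of the limit. If $g_-+g_+\equiv2\bar g$, then $m(t)=m(0)e^{\lambda t}$, where $\lambda>0$ and $\lambda\cosh\sqrt{\beta+\lambda}=\bar g$.*

*Proof.* **Step 1: the support avoids the endpoints.** Let $t_0\in\mathcal T$, $T>t_0$ and $W(t)=S(t-t_0)w(t_0)$. Since $w(t_0)\ge c\phi$ and $q(t_0)$ has bounded variation, $\pm q(t_0)$ is bounded above by a negative constant near $\pm1$. Use the Neumann heat flow for $t$ near $t_0$, and Hopf's lemma afterwards. We obtain small $\eta,\delta>0$ such that

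$$\pm W_x\le-\delta\qquad\text{for }\pm x\ge1-3\eta,\quad t_0\le t\le T.$$

Take $c\equiv1-2\eta$ in Lemma 6. By (5), the mass present after $t_0$ makes a nonnegative contribution to the left side of (13). So (13) holds, and $b\le1-2\eta$ on $\mathcal T\cap[t_0,T)$.

Consequently, on compact time intervals, $w$ is smooth and $\mp q$ is bounded below by a positive constant near $x=\pm1$.

**Step 2: the influx.** We claim that

$$m'=g_-|q(t,-1)|+g_+|q(t,1)|. \tag{16}$$

Work on a compact time interval. On each half of $I$, let $g$ denote the adjacent boundary density and put $\omega^\pm=(u-g)_\pm$. The functions $\omega^-$ are bounded, so we may assume that they converge weakly-* to some $\bar\omega\ge0$.

For small $\ell$ let $\zeta=(1-(1-|x|)/\ell)_+^2$. On its support, $\rho^n\to0$ in $L^1_{t,x}$ and $-\zeta'q=|\zeta'q|$. Apply (9) at each endpoint, divide by $N_n$, and use $|q^n_x|\le\rho^n+|f^n|$. With $C$ independent of $\ell$,

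$$\limsup_n\int-\zeta'q^n\omega^\pm\le C\sqrt\ell\,(1+d). \tag{17}$$

In particular,

$$\int_{|x|>1-\ell/2}\bar\omega\le C\ell^{3/2}(1+d). \tag{18}$$

Test the equation for $u$ with $(1-\zeta)/N_n$. The boundary terms are $O(1/N_n)$, so (17) gives

$$m'=\lim_n\int-\zeta'q^n(g+\omega^+-\omega^-)\le\int g|\zeta'q|+C\sqrt\ell\,(1+d).$$

Letting $\ell\to0$ proves the upper bound in (16).

For the lower bound, use Lemma 3 with $a$ fixed close to $1$ and $\Psi_\pm(z)=\Psi_0(z/\epsilon-2)$. Then $\int\Psi(w)\,d\rho=m$. The first two terms on the right of (12) sum to $\int\psi(w)(f-q_x)w_t=0$, since $w$ is smooth and $\rho=0$ near the endpoints.

Put $\theta(u)=\min\{1,(2u/g-1)_+\}$ and $X^n=\theta(u)J/(N_nu)$. Since $g\theta^2\le u$,

$$\frac{J^2}{N_n^2u}\ge g(X^n)^2\ge g\,(2X^nq-q^2).$$

In particular, $X^n$ is bounded in $L^2_{t,x}$. On $\{\theta>0\}$ we have $\mu^n-w\to0$ uniformly, so $\psi(\mu^n)$ may be replaced by $\psi(w)$ when it multiplies $g(X^n)^2$. Moreover,

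$$X^n-\theta(u)q^n=-\frac D{N_n}\,\partial_x\int_0^u\frac{\theta(\sigma)}\sigma\,d\sigma\rightharpoonup0,$$

because the last integral is $O(\log N_n)$. Using $g(1-\theta)\le2\omega^-$, we conclude that

$$m'\ge\int\psi(w)\,q^2\,(g-4\bar\omega).$$

Here $\psi(w)\le C/\epsilon$ is supported within distance $C\epsilon$ of the endpoints, and $\psi(w)|q|$ has integral one on each side. By (18), letting $\epsilon\to0$ proves (16). In particular, $m$ is continuous and increasing, and $m=m^*>0$.

**Step 3: a uniform lower bound on the chemical.** Let $A=\max_{[t-1,t]}\|q\|_2$. By (11),

$$m=\int f+|q(-1)|+|q(1)|,\qquad q(\pm1)^2\le\|q\|_2^2+2\|q\|_2\|f\|_2 .$$

Integrate the first identity over $[t-1,t]$. The integral of $f=w_t+\beta w$ is at most $CA$. Lemma 2(ii) therefore gives $m(t)\le CA+C\sqrt{A\,m(t)}$. Thus $\|q(s)\|_2\ge cm(t)$ for some $s\in[t-1,t]$.

By compact embedding, $\|w\|_{H^1}\le\epsilon\|w\|_{H^{5/4}}+C_\epsilon\int|w|\phi$. Together with (10), this gives $\int w(s)\phi\ge cm(t)$. Since $w(t)\ge S(t-s)w(s)$, we obtain, with one constant $c>0$,

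$$\int w(t)\phi\ge c\,m(t)\qquad\text{for all }t\in\mathbb R. \tag{19}$$

**Step 4: the support is the midpoint.** Fix $\epsilon\in(0,1/4)$ and write

$$w(t)=S(s_0)w(t-s_0)+\int_0^{s_0}S(s)\rho(t-s)\,ds. \tag{20}$$

For $s_0=s_0(\epsilon)$ large, the eigenfunction expansion gives $\pm G_x(s_0,x,y)\le-c\phi(y)$ when $\epsilon\le\pm x\le1$. By (19) and Lemma 2(ii), the first term $W$ of (20) satisfies $\pm W_x\le-2\delta_1m(t)$ there. The constant $\delta_1>0$ is independent of $t$.

Let $t_0\in\mathcal T$. By Step 1, there is $c_1\in(2\epsilon,1)$ with $b\le c_1$ on $\mathcal T\cap[t_0-s_0,t_0]$. In Lemma 6 take

$$c(t)=\max\{2\epsilon,\ c_1-\sigma(t-t_0)\},\qquad\eta=\min\{\epsilon,(1-c_1)/2\}.$$

If $x\ge c(t)+B(t)$, then $b(t-s)\le x+\sigma s$ for almost every $s\in(0,s_0)$. For $y\le x+\sigma s$, (4) and (5) give

$$G(s,x-\xi,y)-G(s,x+\xi,y)\ge-C\xi s^{-3/2}(y-x)_+\ge-C\xi\sigma s^{-1/2}.$$

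The left side of (13) is therefore at least $(4\delta_1-C\sigma\sqrt{s_0})\,m(t)\xi$. Choose $\sigma>0$ with $C\sigma\sqrt{s_0}\le2\delta_1$. This choice is independent of $t_0$ and $c_1$.

Lemma 6 applies with $\delta=\delta_1m(t_0)$ and any $T$. It gives $b(t)\le2\epsilon$ for $t\in\mathcal T$ with $t\ge t_0+1/\sigma$. Letting $t_0\to-\infty$ and then $\epsilon\to0$ proves $\rho=m\delta_0$.

**Step 5: the rate.** The equation in (15) follows from (10) and (16). The inequality follows from $m(t-1)\ge cm(t)$, and it implies $m(-\infty)=0$. If $g_-+g_+\equiv2\bar g$, integration gives

$$m(t)=\int_0^\infty\mathcal K(s)m(t-s)\,ds,\qquad\mathcal K(s)=2\bar g\int_0^s|G_x(s',1,0)|\,ds'.$$

We use Deny's theorem [15] in the following form. For a nonzero, nonnegative, locally integrable kernel $\mathcal K$, every nonnegative continuous solution of $m=\mathcal K*m$ on $\mathbb R$ is a positive mixture of the exponentials $e^{\lambda t}$ with $\int\mathcal K(s)e^{-\lambda s}ds=1$.

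In our case this integral diverges for $\lambda\le0$. For $\lambda>0$ and $k=\sqrt{\beta+\lambda}$,

$$\int_0^\infty e^{-\lambda s}G(s,x,0)\,ds=\frac{\sinh(k(1-|x|))}{2k\cosh k}. \tag{21}$$

Thus $\int_0^\infty\mathcal K(s)e^{-\lambda s}ds=\bar g/(\lambda\cosh k)$, which equals one for exactly one $\lambda>0$. ∎

## 3. Results

### 3.1. Theoretical results

The statements below use the original variables of (1).

**Theorem 2.** *Under (A), problem (1) has a unique global classical solution, and $M(t)\le Ce^{Ct}$. Either $u$ and $v$ are uniformly bounded, or*

$$M(t)\ge ce^{ct}\ \text{ for some }c>0,\qquad \frac{u(t,\cdot)}{M(t)}\rightharpoonup\delta_0\ \text{ as }t\to\infty .$$

*In the second case, suppose also that $\frac12(g_u(t,-1)+g_u(t,1))\to\bar g$. Let $\lambda>0$ solve (2), and put $k=\sqrt{(\beta+\lambda)/D_v}$. Then, as $t\to\infty$,*

$$
\frac{M(t+s)}{M(t)}\to e^{\lambda s}\ \text{ locally uniformly in }s,\qquad
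\frac{v(t,x)}{M(t)}\to\frac{\alpha\sinh(k(1-|x|))}{2D_vk\cosh k}\ \text{ in }H^1(I).
$$

*Proof.* Lemma 1 gives global existence and the upper bound. It also shows that a solution with bounded mass is bounded.

For every limit, zero or not, $m$ and $F_\infty$ are continuous by Theorem 1. Average the one-sided estimates (7) and (8) over short intervals before and after a given time. This shows that $M(t_n+\cdot)/N_n\to m$ and $F(t_n+\cdot)/N_n^2\to F_\infty$ locally uniformly.

Hence there is $N_*$, depending only on the coefficients, the initial data and $K$, such that

$$
M(t)=N(t)\ge N_*\ \Longrightarrow\ M(t+1)\ge e^{c_0/2}M(t)\ \text{ and }\ \min_{[t,t+1]}M\ge\tfrac12M(t). \tag{22}
$$

Otherwise, a sequence of counterexamples would have a limit with $m(0)=1$ that violates (15).

Suppose that the hypothesis of (22) holds at a time $s_0$, as it must for an unbounded solution. Let $s_{j+1}$ be a maximum point of $M$ on $[s_j,s_j+1]$. The hypothesis holds at every $s_j$, and $M(s_j)\ge e^{jc_0/2}N_*$. Thus $s_j\to\infty$. By (22) and (8), we have $M(t)\ge ce^{ct}$ and $M(t)\ge cN(t)$.

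Every sequence $t_n\to\infty$ therefore has a subsequence with a nonzero limit. Convergence of the mass and of the free energy at time zero gives

$$\int\rho^n(0)\to m(0),\qquad\int\rho^n(0)\,w(0)\to m(0)\,w(0,0).$$

By (10) and Theorem 1, $w(0,\cdot)$ attains its maximum only at $x=0$. Hence $\rho^n(0)\rightharpoonup m(0)\delta_0$. The last two assertions follow from Theorem 1 and (21). ∎

**Theorem 3.** *(i) Let $g_u\equiv g>0$ and $g_v\equiv0$. Let $\Lambda_*$ be the supremum of those $\Lambda>0$ for which*

$$-V''+\frac\beta{D_v}V=\Lambda e^V,\qquad V(\pm1)=0, \tag{23}$$

*has a solution. Then $0<\Lambda_*<\infty$, and all solutions of (1) satisfying (A) are unbounded if and only if*

$$\chi>\chi_*:=\frac{\Lambda_*D_uD_v}{\alpha g}.$$

*For $\beta=0$, we have $\Lambda_*=\max_{z>0}2z^2/\cosh^2z\approx0.878$.*

*(ii) For all coefficients and all constant boundary values $g_u(\pm1)>0$, $g_v(\pm1)\ge0$, there are initial data satisfying (A) whose solution is unbounded.*

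*Proof.* (i) In the scaled variables, these data give $F'=-\int(J^2/u+v_t^2)$. A bounded solution has a precompact orbit in $C^2$ for $t\ge1$, by parabolic regularity. Along a sequence of times on which $F'\to0$, it converges to a steady state with $J=0$ and energy at most $F(0)$. Such steady states are exactly the pairs $(ge^V,DV)$, where $V$ solves (23) with $\Lambda=g/D$. In the original variables, $\Lambda=\alpha\chi g/(D_uD_v)$.

We recall the classical analysis of this Gelfand problem; compare [16]. Put $\lambda_1=\pi^2/4+\beta$ in the scaled variables. Solutions are positive and satisfy

$$\lambda_1\int V\phi=\Lambda\int e^V\phi .$$

Hence $\Lambda\le\lambda_1/e$, and $\int e^V\phi$ is bounded locally uniformly in $\Lambda>0$. The Green function is at most $C\phi(y)$, so $V$ is bounded in $C^2$ in the same sense.

Solutions exist for small $\Lambda$ by the implicit function theorem. A solution is a supersolution for every smaller $\Lambda$, and zero is a subsolution. Thus (23) is solvable exactly for $\Lambda\in(0,\Lambda_*]$, which proves the equivalence. For $\beta=0$, the solutions are $V=2\log(\cosh z/\cosh zx)$, with $\Lambda=2z^2/\cosh^2z$.

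(ii) First take the boundary data of (i). The energies of the steady states are bounded below by the estimate just proved. For $u_0=g+A\lambda_1\phi$ and $v_0=A\phi$, we have $F(0)=-\frac12\lambda_1A^2+O(A\log A)$. The solution is therefore unbounded when $A$ is large.

For general constant data, choose $K$ large enough to allow a smooth transition to them from $(g,0)$ in unit time. Follow the unbounded solution just constructed until $M=N\ge N_*$, and then make this transition. Since $N_*$ is the same for all boundary data with this $K$, the new solution is unbounded by (22). Its state at the end of the transition is the required initial datum. ∎

### 3.2. Estimation results

Consider an unbounded solution whose mean boundary density tends to $\bar g$, and put $\hat\lambda(t)=\log(M(t+1)/M(t))$. Theorem 2 gives

$$
\chi=\lim_{t\to\infty}\frac{D_v\,\hat\lambda(t)}{\alpha\bar g}\cosh\sqrt{\frac{\beta+\hat\lambda(t)}{D_v}} .
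$$

When $D_v,\alpha,\beta$ and $\bar g$ are known, the ratio of two late cell counts is therefore a consistent estimator of the sensitivity. It requires no spatial measurement and no knowledge of $D_u$, $g_v$ or the initial state.

The rate $\lambda$ also limits error bounds of the kind studied in [3]. Take constant boundary data and an unbounded solution. Its time shift by $\epsilon>0$ has zero equation loss and zero boundary loss. The initial loss of the shift is independent of the horizon $T$ and tends to zero with $\epsilon$. Its error in $L^1((0,T)\times I)$, however, is at least

$$\int_0^T\big(M(t+\epsilon)-M(t)\big)\,dt=e^{(\lambda+o(1))T}.$$

Suppose this error is bounded by $C(T)\sqrt{\mathrm{Loss}}$ for all smooth approximations whose loss is below a fixed level. Then necessarily $\liminf_{T\to\infty}T^{-1}\log C(T)\ge\lambda$.

## 4. Conclusion

The boundedness of one-dimensional Keller-Segel solutions fails when the cell density is held at positive boundary values. Under (A), every unbounded solution concentrates at the midpoint and grows exponentially. When the mean boundary density converges, the growth rate is given by (2).

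The proof uses compactness, so it gives no convergence rate for the estimator of $\chi$. It also leaves open the long-time behavior of bounded solutions when the two reservoirs differ.
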